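# Conjugacy corrections and the complexity of minimization in an unknown metric

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We consider functions of $N$ variables whose Hessian matrices lie everywhere between $A$ and $KA$, where $K\ge2$ is given and the positive definite matrix $A$ is unknown and arbitrary. We determine the worst-case number of function and gradient evaluations that the best deterministic method needs to reduce the error in the function value by the factor $2^{-\Lambda}$, $\Lambda\ge1$. Up to factors polynomial in $\log K$, it is
$$\min\Big\{N\Lambda,\ N+\sqrt{K\Lambda(N+\Lambda)}\Big\}.$$
Thus the cost of an unknown metric is bounded independently of $A$, but it is not additive: the total can exceed $N+\sqrt K\Lambda$ by a power of $N$. The second expression is attained, up to a factor $O(\log K)$, by an accelerated variable metric method which is started by conjugacy corrections and needs $O(N^2)$ operations per evaluation. A limited-memory version is given for matrices $A$ that exceed a known multiple of the identity by a positive semidefinite matrix of low rank.

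**Keywords:**
Unconstrained minimization, variable metric methods, conjugate directions, acceleration, oracle complexity, lower bounds

## 1 Introduction

In this paper we ask how many evaluations are needed to solve the problem
$$\min f(x):\ x\in\mathcal R^N,$$
when $f$ is well conditioned in some metric which we do not know. For $K\ge1$, let $\mathcal F_K$ be the class of functions with Lipschitz gradient for which there is a symmetric positive definite matrix $A$ with
$$A\preceq\nabla^2f(x)\preceq KA .\tag{1.1}$$
Here and below, inequalities for Hessian matrices hold almost everywhere in $\mathcal R^N$. The class is invariant under linear changes of variables, and the usual condition number is unbounded on it.

Variable metric (VM) methods are intended for this situation. Their design rests on the quadratic case $K=1$, where conjugate directions give the minimizer after about $N$ steps, whatever $A$ is. Vlček and Lukšan [16] carry conjugacy over to general functions by correcting the step $s_k$ and the gradient difference $y_k$:
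$$\bar s_k=s_k-\alpha_k\bar s_{k-1},\qquad \bar y_k=y_k-\beta_k\bar y_{k-1},\qquad \alpha_k=s_k^T\bar y_{k-1}/\bar s_{k-1}^T\bar y_{k-1}.\tag{1.2}$$
They observe that, of the two products $\bar s_k^T\bar y_{k-1}$ and $\bar s_{k-1}^T\bar y_k$, it is mainly the first that should vanish. They prove conjugacy for quadratic functions and unit stepsizes, and convergence for uniformly convex functions. This leaves open how much of the quadratic behaviour any method can retain for $K>1$.

By a *method* we mean any deterministic rule which, given $x_0$, chooses $x_{k+1}$ from the values and gradients of $f$ at $x_0,\dots,x_k$, in exact arithmetic. Let $T=T(N,K,\Lambda)$ be the least $k$ for which some method guarantees
$$\min_{j\le k}f(x_j)-f^*\le2^{-\Lambda}\big(f(x_0)-f^*\big)\tag{1.3}$$
for all $f\in\mathcal F_K$, where $f^*=f(x^*)$ is the minimum. The method may know $N$, $K$ and $\Lambda$, but it knows nothing about $A$.

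If $A$ is known, $O(\sqrt K\Lambda)$ evaluations suffice, see [12], [13]. If $f$ is quadratic, then $T\le N+1$. One might therefore expect $T$ to be about $N+\sqrt K\Lambda$. This is false. We prove that for all $N\ge1$, $K\ge2$ and $\Lambda\ge1$
$$\frac{c\,\Gamma}{\ell^{3/2}}\le T\le C\,\ell\,\Gamma,\qquad \Gamma=\min\Big\{N\Lambda,\ N+\sqrt{K\Lambda(N+\Lambda)}\Big\},\qquad \ell=\log_2K.\tag{1.4}$$
Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

For $K\le N$, the order of $\Gamma$ is

- $N$, if $\Lambda\le N/K$;
- $\sqrt{NK\Lambda}$, if $N/K\le\Lambda\le N$;
- $\sqrt K\Lambda$, if $\Lambda\ge N$.

For $K=N^{4/3}$ and $\Lambda=N^{1/3}$, both the quadratic problem and the problem with known $A$ cost $O(N)$ evaluations, while $T$ is of order $N^{4/3}$ up to logarithms.

The explicit bounds for VM methods that we know are not uniform on $\mathcal F_K$. For the BFGS method with the Wolfe line search, Theorem 4.1 in [8] gives $O(K\Lambda)$ iterations plus a term that measures the distance between the initial matrix and $KA$. Similar terms occur in [14] and in the affine-invariant analysis [9]. The bounds for the extragradient methods in [7], [11] contain constants of a fixed Euclidean metric. The methods in [5], [10] compete with the best preconditioner from a given set, at an unaccelerated rate. The lower bounds in [12], [13], and the recent ones for all dimensions in [18], concern a known metric and so cannot exceed $O(\sqrt K\Lambda)$. To our knowledge, the term $\sqrt{NK\Lambda}$ is new both as an upper and as a lower bound. We do not determine the exact power of $\ell$, and we prove no lower bound for randomized methods.

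From now on $K\ge2$ and $\Lambda\ge1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $|x|_Q^2=x^TQx$.

In Section 2 we construct an initial VM matrix by corrections of type (1.2) and examine two updates. In Section 3 we state the algorithm and prove the upper bounds. Section 4 contains the limited-memory version. Functions that are hard to minimize are constructed in Section 5, and in Section 6 we combine them to prove (1.4).

## 2 Corrected directions and VM updates

All formulas of our methods are invariant under the transformation $x\to A^{1/2}x$, $g\to A^{-1/2}g$, $B\to A^{-1/2}BA^{-1/2}$ of points, gradients and VM matrices. In the analysis in Sections 2 and 3 we therefore suppose that $A=I$. For any step $s$, the corresponding gradient difference $y$ and $b=s^Ty$, we then have (see [13])
$$|s|^2\le b,\qquad |y|^2\le Kb,\qquad |x-x^*|^2\le2(f(x)-f^*)\le K|x-x^*|^2.\tag{2.1}$$
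We measure the quality of a positive definite matrix $B$ by a shifted form of the function of Byrd and Nocedal [4]:
$$\Psi(B)=\mathrm{Tr}\,W-N-\ln\det W\ge0,\qquad W=(B+I)/(8K).\tag{2.2}$$

The first task is to make $\Psi$ bounded without any knowledge of $A$. Let $s_1,\dots,s_N$ be any basis of $\mathcal R^N$. For $i=1,\dots,N$, start from $s=s_i$ and apply the corrections
$$s:=s-(s^Ty_j/b_j)\,\bar s_j,\qquad j=1,\dots,i-1,\tag{2.3}$$
in this order. Denote the result by $\bar s_i$, and set $y_i=\nabla f(x_0+\bar s_i)-\nabla f(x_0)$ and $b_i=\bar s_i^Ty_i$. Finally, put
$$B_0=8\sum_{i=1}^Ny_iy_i^T/b_i.\tag{2.4}$$

Correction (2.3) is the first correction in (1.2), but we measure the gradient difference afterwards instead of correcting it. Such directions are called semi-conjugate in [17]. A triangular structure is used in a similar way in [3] to estimate volumes.

**Lemma 2.1.** *Let $f\in\mathcal F_K$. Matrix $B_0$ is well defined and satisfies $\mathrm{Tr}\,B_0\le8KN$, $\det B_0\ge8^N$ and $\Psi(B_0)\le N\ell$.*

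**Proof.** Vector $\bar s_i-s_i$ lies in the span of $s_1,\dots,s_{i-1}$. Thus $\bar s_i\neq0$ and $b_i>0$. The $j$-th correction makes $s$ orthogonal to $y_j$. By induction $\bar s_j$ is orthogonal to $y_1,\dots,y_{j-1}$, so this correction preserves the earlier orthogonality relations. Hence $\bar s_i^Ty_j=0$ for $j<i$.

Let $S$, $Y$ be the matrices with columns $\bar s_i/\sqrt{b_i}$, $y_i/\sqrt{b_i}$. Then $S^TY$ is triangular with unit diagonal. By (2.1) and the Hadamard inequality, $|\det S|\le1$, and so $|\det Y|\ge1$. Since $B_0=8YY^T$, we get $\det B_0\ge8^N$. The bound for the trace follows from (2.1). Consequently $\Psi(B_0)\le N/8+N\ln K\le N\ell$. □

We will use the two rank-one terms of the BFGS update separately and with different weights.

**Lemma 2.2.** *Let $f\in\mathcal F_K$, let $B$ be symmetric positive definite and $H=B^{-1}$.*

*(a) If a step $s$ with gradient difference $y$ satisfies $2b>s^TBs$, then*
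$$\Psi(B+8yy^T/b)\le\Psi(B)-1/4.$$

*(b) If $p\ne0$, then $B_+=B-pp^T/(2p^THp)$ is positive definite and*
$$\Psi(B_+)\le\Psi(B)+\ln2-\frac{|p|^2}{16K\,p^THp}.$$

**Proof.** (a) By (2.1), $\mathrm{Tr}\,W$ grows by at most 1, and $s^T(B+I)s<3b$. The Schwarz inequality gives $y^T(B+I)^{-1}y\ge b/3$. Thus $\det W$ is multiplied by at least $11/3$, and $\ln(11/3)>5/4$.

(b) We have $B_+\succeq B/2$. The trace of $W$ decreases by $|p|^2/(16Kp^THp)$. Its determinant is multiplied by $1-p^T(B+I)^{-1}p/(2p^THp)\ge1/2$. □

## 3 The accelerated VM method

The method works in cycles of $n$ steps of Nesterov's type [13] with momentum coefficient one. Restarted dynamics without friction were used for a fixed metric e.g. in [15]. We store the momentum as a sum of gradients, so that $B$ can be increased during a cycle without losing the work already done. Matrix $B$ is decreased only at the end of a cycle. We always write $H=B^{-1}$.

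**Algorithm 3.1**

*Data:* A point $x_0$, a symmetric positive definite matrix $B$ and the cycle length $n\ge1$.

*Step 0: Initiation.* Set $z_0=x_0$.

*Step 1: Start of a cycle.* Set $p_0=0$ and $k=1$.

*Step 2: Trial.* Compute $u=z_{k-1}-Hp_{k-1}$, $g=\nabla f(u)$, $s=-Hg$, $y=\nabla f(u+s)-g$ and $b=s^Ty$.

*Step 3: Rejection.* If $2b>g^THg$, set $B:=B+8yy^T/b$ and go to Step 2.

*Step 4: Acceptance.* Set $z_k=u+s$ and $p_k=p_{k-1}+g$. If $k<n$, set $k:=k+1$ and go to Step 2.

*Step 5: End of a cycle.* If $p_n\neq0$, set $B:=B-p_np_n^T/(2p_n^THp_n)$. Replace $z_0$ by a point with the least function value among $z_0,\dots,z_n$ and go to Step 1.

Every trial needs two evaluations. If $H$ is updated by the Sherman–Morrison formula, it needs $O(N^2)$ operations.

We call a cycle *successful* if $\min_{0\le k\le n}f(z_k)-f^*\le\frac56(f(z_0)-f^*)$. The algorithm need not recognize success. The following lemma shows that an unsuccessful cycle finds a large error in the VM matrix.

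**Lemma 3.1.** *Let $f\in\mathcal F_K$. On entering Step 5 in an unsuccessful cycle, we have $p_n\ne0$ and $|p_n|^2\ge\frac38n^2\,p_n^THp_n$.*

**Proof.** Let $u_k$, $g_k$, $H_k$ be the quantities of the $k$-th accepted trial, and set $m_k=p_k^TH_kp_k$, $m_0=0$. Then $H_1\succeq\dots\succeq H_n$ and $z_k=z_{k-1}-H_kp_k$. Convexity and the test in Step 3 give
$$f(z_k)\le f(u_k)+g_k^Ts+b\le f(u_k)-\tfrac12g_k^TH_kg_k.$$
Together with $f(x)\ge f(u_k)+g_k^T(x-u_k)$, this yields for every $x$
$$\begin{aligned}f(x)-f(z_k)&\ge g_k^T(x-z_{k-1})+g_k^TH_kp_{k-1}+\tfrac12g_k^TH_kg_k\\&\ge g_k^T(x-z_{k-1})+\tfrac12(m_k-m_{k-1}),\end{aligned}\tag{3.1}$$
where we used $p_{k-1}^TH_kp_{k-1}\le m_{k-1}$. Taking $x=z_{k-1}$ and summing, we obtain
$$0\le m_k\le2\big(f(z_0)-f(z_k)\big).\tag{3.2}$$
Next, $z_{k-1}-z_n=\sum_{j=k}^nH_jp_j$ implies $\sum_kg_k^T(z_{k-1}-z_n)=\sum_jm_j$. Summing (3.1) with $x=x^*$, we therefore get
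$$\sum_{k=1}^n\big(f(z_k)-f^*\big)\le p_n^T(z_n-x^*)+\sum_{k=1}^nm_k.\tag{3.3}$$

Let $\Delta=f(z_0)-f^*$. In an unsuccessful cycle $\Delta>0$, $f(z_k)-f^*>5\Delta/6$, and $m_k\le\Delta/3$ by (3.2). Thus (3.3) gives $p_n^T(z_n-x^*)\ge n\Delta/2$. Since $|z_n-x^*|^2\le2\Delta$ by (2.1) and (3.2), we conclude that $|p_n|^2\ge n^2\Delta/8\ge3n^2m_n/8$. □

An unsuccessful cycle costs $n$ accepted trials, but its gain in $\Psi$ is proportional to $n^2$. This is the origin of the square root in (1.4).

**Theorem 3.1.** *Let $f\in\mathcal F_K$, let the initial matrix satisfy $\Psi(B)\le\Psi_0$, and let $n=\big\lceil8\sqrt{K(\Psi_0+\Lambda)/\Lambda}\,\big\rceil$. Then Algorithm 3.1 achieves (1.3) after at most*
$$32\Psi_0+250\sqrt{K\Lambda(\Psi_0+\Lambda)}$$
*evaluations and at most $29(\Psi_0+\Lambda)$ updates of $B$.*

**Proof.** Set $P=\Psi_0+\Lambda$. The value $f(z_0)$ never increases and $(5/6)^4<1/2$. Hence $\lceil4\Lambda\rceil\le5\Lambda$ successful cycles suffice. Consider any moment up to the end of the last of them. Let $J$ and $U$ be the numbers of rejected trials and of unsuccessful cycles so far.

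By Lemma 2.2, a rejection decreases $\Psi$ by at least $1/4$, and Step 5 of a successful cycle increases it by at most $\ln2$. By Lemma 3.1 and $n^2\ge64K$, Step 5 of an unsuccessful cycle decreases it by at least $3n^2/(128K)-\ln2\ge n^2/(128K)$. Since $\Psi\ge0$,
$$J/4+n^2U/(128K)\le\Psi_0+5\Lambda\ln2\le4P.$$
Thus $J\le16P$ and $U\le512KP/n^2\le8\Lambda$. In particular, the required successful cycles do occur, and there are at most $29P$ updates. Using $n\le9\sqrt{KP/\Lambda}$, we bound the number of evaluations by
$$2J+2n(5\Lambda+U)\le32P+90\sqrt{K\Lambda P}+128\sqrt{K\Lambda P}.$$
It remains to note that $\Lambda\le\sqrt{K\Lambda P}$. □

For large $K$ it is better to continue with the method of centres of gravity, see [12]. We use it only to count evaluations.

**Theorem 3.2.** *We have*
$$T\le33N\ell+250\sqrt{K\Lambda(N\ell+\Lambda)}\qquad\text{and}\qquad T\le CN\big(\Lambda+\log_2(NK)\big).$$

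**Proof.** Matrix (2.4) costs $N$ evaluations, so the first bound follows from Lemma 2.1 and Theorem 3.1.

For the second bound, let $g=\nabla f(x_0)\neq0$ and $\Delta=f(x_0)-f^*$. Run Algorithm 3.1 from matrix (2.4) until the first trial is accepted. There are at most $4N\ell$ rejections by Lemmas 2.1 and 2.2. The resulting matrix satisfies $\det B\ge1$ and $\mathrm{Tr}\,B\le\tau:=40KN\ell$. Further, $|g|^2\le\tau\,g^THg$, and $g^THg\le2\Delta$ by (3.2).

If $f(x)\le f(x_0)$, then $|x-x_0|\le2|g|$ by (1.1). Hence $x$ lies in the computable ellipsoid
$$|x-x_0|_B^2\le4\tau^2g^THg.$$
Its volume is at most that of a ball of radius $2\tau\sqrt{2\Delta}$. By (2.1), the set where $f-f^*\le2^{-\Lambda}\Delta$ contains a ball of radius $\sqrt{2^{1-\Lambda}\Delta/K}$.

Starting with the ellipsoid, evaluate $f$ at the centre of gravity $x$ of the current body and keep the part where $\nabla f(x)^T(\,\cdot-x)\le0$. By Grünbaum's theorem [6], this multiplies the volume by at most $1-1/e$. As long as (1.3) fails, the small ball remains in the body. Thus there are at most $CN(\Lambda+\log_2(\tau K))$ cuts. □

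## 4 Application to limited-memory methods

Algorithm 3.1 changes its matrix only rarely. It therefore needs little memory when only a few eigenvalues of $A$ are large, as for a quadratic penalty with $m$ linear constraints.

**Theorem 4.1.** *Let (1.1) hold, where $A-\mu I$ is positive semidefinite of rank at most $m$, and let $\mu>0$, $m\ge1$ and $K$ be known. Then (1.3) can be achieved with $O(m\ell)$ stored vectors and*
$$O\Big(m\ell+\sqrt{K\Lambda(m\ell+\Lambda)}\Big)$$
*evaluations. These bounds depend neither on $N$ nor on the $m$ largest eigenvalues of $A$.*

**Proof.** Start Algorithm 3.1 with $B=(8K-1)\mu I$. After the transformation to $A=I$, at most $m$ eigenvalues of the matrix $W$ in (2.2) differ from 1, and they lie in $[1/(8K),1]$. Thus $\Psi(B)\le m\ln(8K)\le3m\ell$. We store $H$ as a multiple of $I$ plus one rank-one term per update. We stop before either bound of Theorem 3.1 is exceeded and return the best point.

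For $\Lambda\le m\ell$ this proves the assertion. Otherwise we perform $\lceil\Lambda/(m\ell)\rceil$ such runs with $m\ell$ in place of $\Lambda$, each from the best point found and with $B$ reset. Each run costs $O(\sqrt K\,m\ell)$ evaluations. □

## 5 Functions that are hard to minimize

As in [12], we fix a method and build the function while answering its queries. The first lemma uses two known constructions: a tridiagonal quadratic function [13], and nested perturbations in one variable (see e.g. Appendix A.3 in [18]).

**Lemma 5.1.** *We have $T\ge c(N+\Lambda)$.*

**Proof.** We may suppose that $x_0=0$.

(i) Let $n=\lceil N/2\rceil$. For $k=1,\dots,n$, before answering at $x_{k-1}$, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and $x_1,\dots,x_{k-1}$. With $v_{n+1}=0$ and $t_k=(v_k-v_{k+1})^Tx$, set
$$2f(x)=\sum_{k<n}(t_k-1)^2+(t_n-n)^2/n+|x|^2-\sum_{k\le n}(v_k^Tx)^2.$$
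The linear part of $f$ is $-v_1^Tx$, so the answer at $x_{k-1}$ depends only on $v_1,\dots,v_k$. We have $f^*=0$ and $f(x_0)=n-1/2$. At $x_0,\dots,x_{n-1}$ we have $t_n=0$ and thus $f\ge n/2$. Hence $T\ge n$.

(ii) Take a smooth function $\psi$ supported in $[-1,1]$ with $\psi(t)=t$ for $|t|\le1/2$, and take $\theta\in(0,1/4]$ with $\theta|\psi''|\le1/3$. Let $f(t,x')=\varphi(t)+|x'|^2/2$, where $t$ is the first coordinate. Initially $\varphi(t)=(t-1)^2/2$ and $w=\rho=1$.

We maintain that $\varphi(t)-(t-w)^2/2$ is constant on $(w-\rho,w+\rho)$, and that no earlier query has its first coordinate in this interval. Before answering a new query, subtract $\pm\theta\rho^2\psi((t-w)/\rho)$ from $\varphi$ and replace $(w,\rho)$ by $(w\pm\theta\rho,\theta\rho)$. The two possible new intervals are disjoint, so we can choose one which misses the query.

Always $2/3\le\varphi''\le4/3$, hence $f\in\mathcal F_2$. After $k$ queries all errors are at least $\theta^{2k}/2$, and the initial error is at most $|\varphi'(0)|\,w\le2$. Thus $\theta^{2T}\le4\cdot2^{-\Lambda}$. Together with (i), this proves the lemma. □

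We now prepare a block which delays a method for $n$ evaluations and can be repeated on a smaller scale. Let $1\le n\le L$ and $\nu=n^2/L\le L$. Let $v_1,\dots,v_n$ be orthonormal with span $V$, and let $v_{n+1}=0$. Define
$$Q=L\sum_{k=1}^n(v_k-v_{k+1})(v_k-v_{k+1})^T+I-\sum_{k=1}^nv_kv_k^T,$$
$$d_k=v_1+\dots+v_k,\qquad\Sigma=\frac1L\sum_{k=1}^nd_kd_k^T,\qquad M=(I+\Sigma)^{-1},\qquad z=\sum_{k=1}^nd_k.$$
Since $Qd_k=L(v_k-v_{k+1})$, the vectors $d_k$ are $Q$-conjugate and $\Sigma$ is the inverse of $Q$ on $V$. On $V^\perp$ we have $Q=I$. It follows that
$$\mathrm{Tr}\,\Sigma\le\nu,\qquad \frac I{2L}\preceq M\preceq I,\qquad M\preceq Q\preceq4LI,\tag{5.1}$$
$$Qz=Lv_1,\qquad v_n^Tz=1,\qquad|z|\le L^2.\tag{5.2}$$

Let $h_\rho(t)=t^2/2$ for $0\le t\le\rho$ and $h_\rho(t)=\rho t-\rho^2/2$ for $t\ge\rho$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 for $t\le1$ and to 0 for $t\ge2$. Set
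$$F(x)=\tfrac12|x|^2+\chi(|x|/R)\,\Pi(x),\qquad\Pi(x)=h_{10L^3}(|x-z|_Q)-h_{2L^2}(|x|).$$

**Lemma 5.2.** *There is an absolute constant $C_1\ge4$ such that the following holds for $R=C_1L^4$.*

*(a) $M/4\preceq\nabla^2F\preceq Q+2I$, and $|\nabla F(x)-x|\le R/8$ for all $x$.*

*(b) $F(x)=|x|^2/2$ for $|x|\ge2R$, and $F(x)=|x-z|_Q^2/2$ for $|x-z|\le1$.*

*(c) If $x$ is orthogonal to $v_k,\dots,v_n$, then $F(x)$ and $\nabla F(x)$ are determined by $x$ and $v_1,\dots,v_k$.*

**Proof.** We have $|\nabla\Pi|\le CL^4$ and $|\Pi(x)|\le CL^4(1+|x|)$. For sufficiently large $C_1$, the gradient bound in (a) follows, and
$$\nabla^2F=I+\chi\nabla^2\Pi+Z,$$
where $\|Z\|\le1/4$ and $Z=0$ for $|x|<R$.

The Hessian of $h_{10L^3}(|x-z|_Q)$ lies between $0$ and $Q$. It equals $Q$ for $|x|<4L^2$, by (5.1) and (5.2). The Hessian of $h_{2L^2}(|x|)$ lies between $0$ and $I$, and it is at most $I/2$ for $|x|\ge4L^2$. Thus $\nabla^2F\succeq Q$ for $|x|<4L^2$, $\nabla^2F\succeq I/4$ elsewhere, and always $\nabla^2F\preceq Q+2I$. This gives (a).

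Assertion (b) follows from $|z|+1\le2L^2$. In (c), the vector $Qx$ involves only $x$ and $v_1,\dots,v_k$. The same then holds for $Q(x-z)=Qx-Lv_1$ and for $|x-z|_Q^2=x^TQx-2Lv_1^Tx+Ln$. □

Function $F$ has curvature of order $L$ on a large subspace, which would conflict with the small curvatures of later blocks. However, a method sees $F$ at only $n$ points. We can therefore exchange $F$ for a function whose large curvature is controlled by a short list of vectors. We use the convex envelope formula of [1] and the inequality (see [2])
$$\|u+v\|_p^2+\|u-v\|_p^2\le2\|u\|_p^2+2(p-1)\|v\|_p^2,\qquad p\ge2,\tag{5.3}$$
for the usual $p$-norm of finite sequences.

**Lemma 5.3.** *Let $x_1,\dots,x_n$ be orthogonal to $v_n$ and let $r=1/(512L^2)$. There are a function $\Phi$ with Lipschitz gradient and a set $\mathcal A$ of at most $n^2$ vectors, each satisfying $a^T(Q+2I)^{-1}a\le1$, with the following properties.*

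*(a) $\Phi$ and $F$ have the same values and gradients at $x_1,\dots,x_n$.*

*(b) $\Phi(x)=|x|^2/2$ for $|x|\ge4R$, and $\Phi(x)=|x-z|^2/2$ for $|x-z|\le r$.*

*(c) For all $s$,*
$$\tfrac1{16}|s|_M^2\le s^T\nabla^2\Phi\,s\le C\log_2(2L)\Big(|s|^2+\max_{a\in\mathcal A}(a^Ts)^2\Big).$$

**Proof.** Write $|y|_*^2=y^T(Q+2I)^{-1}y\le|y|^2$. For each unordered pair among $z,x_1,\dots,x_n$, take the difference of the gradients of $F$, and normalize it to $|a|_*=1$ if it is nonzero. These vectors form $\mathcal A$.

Let $\mathcal B=\{x:|x-z|\le r\}$ and $\mathcal X=\{x_1,\dots,x_n\}\cup\{x:|x|\ge4R\}\cup\mathcal B$. We prescribe values $\phi$ and gradients $\gamma$ on $\mathcal X$. On $\mathcal B$ we take those of $|x-z|^2/2$, and elsewhere those of $F$. For $x,x'\in\mathcal X$ put
$$w=x-x',\qquad y=\gamma(x)-\gamma(x'),\qquad D=\phi(x)-\phi(x')-\gamma(x')^Tw.$$
Let $y_F$, $D_F$ be the same quantities for $F$. In (i) and (ii) we show that for all $s$
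$$D\ge|w|_M^2/16,\qquad|y^Ts|\le6\sqrt D\,\Big(|s|+\max_{a\in\mathcal A}|a^Ts|\Big).\tag{5.4}$$
If both points lie in $\mathcal B$, or both have norm at least $2R$, then $y=w$ and $D=|w|^2/2$, so (5.4) is clear. We exclude these cases.

(i) By Lemma 5.2(a) and the standard inequalities for smooth convex functions [13],
$$D_F\ge|w|_M^2/8\ge|w|^2/(16L),\qquad D_F\ge|y_F|_*^2/2.$$
If neither point lies in $\mathcal B$, then $D=D_F$ and $y=y_F$. If exactly one does, then $|w|\ge1/2$ by (5.2). In that case $|y-y_F|\le4Lr$ and
$$|D-D_F|\le2Lr^2+4Lr|w|\le16Lr|w|^2\le D_F/2,$$
and hence also $D\ge1/(128L)$ and $4Lr\le\sqrt D$. In both cases $D\ge D_F/2$, which gives the first inequality in (5.4).

(ii) Suppose that one point has norm at least $4R$. Then $|w|\ge2R$. The bound $|\nabla F(x)-x|\le R/8$ gives $|y|\le2|w|$ and $D_F\ge|w|^2/2-R|w|/4\ge3|w|^2/8$. Thus $|y|\le6\sqrt D$.

Otherwise each point either is one of the $x_i$ or lies in $\mathcal B$. Replace a point of $\mathcal B$, if there is one, by $z$. The gradient difference of $F$ for the new pair has the form $\alpha a$, where $a\in\mathcal A$ and $|\alpha|=|\alpha a|_*$. If no point was replaced, it equals $y=y_F$. Otherwise it differs from each of $y$, $y_F$ by at most $4Lr\le\sqrt D$. Hence $|y-\alpha a|\le\sqrt D$ and $|\alpha|\le|y_F|_*+\sqrt D\le3\sqrt D$. This proves (5.4).

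(iii) Set $p=2+2\ln n$ and
$$q(s)=49\Big(|s|^2+\big\|(a^Ts)_{a\in\mathcal A}\big\|_p^2\Big).$$
For $x\in\mathcal X$, let $\lambda_x$ be the affine function with value $\phi(x)-|x|_M^2/32$ at $x$ and gradient $\gamma(x)-Mx/16$. By (5.4) we have $|Mw|\le|w|_M\le4\sqrt D$, and therefore
$$\begin{aligned}\lambda_{x'}(x+s)-\lambda_x(x+s)&=-D+|w|_M^2/32-(y-Mw/16)^Ts\\&\le-D/2+7\sqrt D\,\big(|s|+\max_a|a^Ts|\big)\le q(s).\end{aligned}$$

Let $h$ be the convex envelope of $\inf_{x\in\mathcal X}[\lambda_x+q(\,\cdot-x)]$. The last inequality shows that
$$\lambda_x\le h\le\lambda_x+q(\,\cdot-x),\qquad x\in\mathcal X.$$
Thus $h$ is finite, and at $x\in\mathcal X$ it has the value and gradient of $\lambda_x$. The function $\Phi=h+|\cdot|_M^2/32$ then satisfies (a) and (b).

The value $h(\xi)$ is the infimum of the finite convex combinations $\sum_jt_j[\lambda_{u_j}(\xi_j)+q(\xi_j-u_j)]$ with $u_j\in\mathcal X$ and $\sum_jt_j\xi_j=\xi$. Shifting all $\xi_j$ by $s$ and by $-s$ and using (5.3), we obtain
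$$0\le h(\xi+s)+h(\xi-s)-2h(\xi)\le2(p-1)q(s).$$
Hence $h$ has a Lipschitz gradient and $0\le s^T\nabla^2h\,s\le2(p-1)q(s)$. The $p$-norm of at most $n^2$ numbers is at most $e$ times their largest modulus, so (c) follows. □

## 6 Complexity of the class

We now place many blocks inside one another. Each block has a condition number of order $n^2$ on its subspace $V$, which can be much greater than $L$. The subspaces of different blocks need not be independent. The main point is that a single metric nevertheless serves all the blocks.

**Theorem 6.1.** *There is an absolute constant $C_2\ge2$ with the following property. Let $L\ge1$, and let $n,E\ge1$ be integers satisfying*
$$n\le\min\{L,N/8\},\qquad\frac{n^2}L\le\max\Big\{1,\ \frac N{4(E+\ln L)}\Big\}.\tag{6.1}$$
*If $K\ge C_2L\log_2(2L)$ and $\Lambda\ge C_2E\log_2(2L)$, then $T>nE$.*

**Proof.** Fix a method. We answer its first $nE$ queries after $x_0$ in $E$ stages of $n$ queries each. The construction uses finitely many random signs, and we select a suitable outcome in (iii).

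(i) Choose $z_0$ with $|x_0-z_0|=2$, and set $f_0(x)=|x-z_0|^2/2$, $\rho_0=1$ and $S_0=0$. Before stage $j$ we have a function $f_{j-1}$ which agrees with all previous answers. On the ball $|x-z_{j-1}|\le\rho_{j-1}$ it equals $|x-z_{j-1}|^2/2$ plus a constant, and this ball contains no previous query.

Put $\sigma=\rho_{j-1}/(4R)$ and use the variable $\xi=(x-z_{j-1})/\sigma$. In (ii) we specify a subspace $W_j$ of dimension at least $3N/4$. When the $k$-th query $\xi_k$ of the stage arrives, consider the vectors of $W_j$ which are orthogonal to $\xi_1,\dots,\xi_k$ and $v_1,\dots,v_{k-1}$. They form a subspace of dimension $d\ge3N/4-2n\ge N/2$. Take an orthonormal basis of it, and let $v_k$ be $d^{-1/2}$ times the sum of the basis vectors with independent uniform signs. We answer with the value and gradient of
$$f_{j-1}(x)+\sigma^2\big(F(\xi)-|\xi|^2/2\big).$$
By Lemma 5.2(c), this answer does not depend on the later vectors $v_{k+1},\dots,v_n$.

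After $n$ queries, apply Lemma 5.3 to $\xi_1,\dots,\xi_n$. Denote the objects of this stage by $V_j,Q_j,\Sigma_j,M_j,\mathcal A_j,\Phi_j$, and set
$$f_j(x)=f_{j-1}(x)+\sigma^2\big(\Phi_j(\xi)-|\xi|^2/2\big),$$
$$z_j=z_{j-1}+\sigma z,\qquad\rho_j=\sigma r,\qquad S_j=S_{j-1}+\Sigma_j.$$
By Lemma 5.3, $f_j$ agrees with all answers so far and has the required form on the new ball. This ball lies inside the old one, and it contains no query of stage $j$ because $v_n^Tz=1>r$.

The final function $f=f_E$ has a Lipschitz gradient. At almost every point its Hessian is either $I$ or a Hessian of some $\Phi_j$. Thus $f$ is convex, with minimizer $z_E$. The method, applied to $f$, makes exactly the queries above. All of them have error at least $\rho_E^2/2$, while
$$f(x_0)-f^*\le|\nabla f(x_0)|\,|x_0-z_E|\le6.$$
Since $\rho_E=(2048C_1L^6)^{-E}$, relation (1.3) fails for $k=nE$ if $C_2$ is large enough. It remains to prove that $f\in\mathcal F_K$ for some outcome.

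(ii) It suffices to find a matrix $H$ such that
$$H\succeq I+\Sigma_j,\qquad\|H\|\le3L,\qquad a^THa\le57L\qquad(1\le j\le E,\ a\in\mathcal A_j).\tag{6.2}$$
Indeed, then $H^{-1}\preceq M_j\preceq I$, $|s|^2\le3L\,s^TH^{-1}s$ and $(a^Ts)^2\le57L\,s^TH^{-1}s$. By Lemma 5.3(c), relation (1.1) holds with $A=H^{-1}/16$ and $CL\log_2(2L)$ in place of $K$.

Note that $|a|^2\le\|Q_j+2I\|\le6L$ for $a\in\mathcal A_j$. If $\nu=n^2/L\le1$, we can therefore take $W_j=\mathcal R^N$ and $H=2I$.

From now on let $\nu>1$, so that $\nu(E+\ln L)\le N/4$ by (6.1). Let $W_j$ be the span of the eigenvectors of $S_{j-1}$ with eigenvalues at most 1. Since $\mathrm{Tr}\,S_{j-1}\le\nu E\le N/4$, its dimension is at least $3N/4$. We take $H=I+S_E$, which satisfies the first condition in (6.2).

The range of $\Sigma_j$ lies in $W_j$. Thus $S_j$ leaves $W_j$ invariant, has norm at most $1+\nu$ there, and agrees with $S_{j-1}$ on $W_j^\perp$. By induction $\|S_j\|\le1+\nu\le2L$. This gives the second condition in (6.2).

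Let $a\in\mathcal A_j$. The eigenvalues of $Q_j$ on $V_j$ are at least $1/\nu$, so $\Sigma_j\preceq(1+2\nu)(Q_j+2I)^{-1}$ and $a^T\Sigma_ja\le3L$. Write $a=a'+a''$ with $a'\in V_j\subset W_j$ and $a''\in V_j^\perp$. Then $|a'|^2\le6L$, and $|a''|^2\le3$ because $Q_j=I$ on $V_j^\perp$. Hence
$$a^TS_{j-1}a\le2|a'|^2+2\|S_{j-1}\|\,|a''|^2\le24L.$$
Altogether,
$$a^T(I+S_j)a\le33L,\qquad a\in\mathcal A_j.\tag{6.3}$$

(iii) It remains to bound the contribution of the later stages. Let $u$ be a vector with $|u|\le1$ which is determined before stage $i$, and condition on everything before that stage. Given also $v_1,\dots,v_{k-1}$, the inequality $\cosh t\le e^{t^2/2}$ shows that the expectation of $\exp(t\,u^Tv_k)$ is at most $\exp(t^2/N)$. Therefore
$$\mathsf E\exp(t\,u^Td_k)\le\exp(t^2n/N),\qquad t\in\mathcal R,\quad k\le n.$$
Averaging over a normal variable $t$ with mean zero and variance $N/(4n)$, we get
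$$\mathsf E\exp\big(N(u^Td_k)^2/(8n)\big)\le\sqrt2.$$
The mean of these exponents over $k=1,\dots,n$ is $Nu^T\Sigma_iu/(8\nu)$. By convexity of the exponential function,
$$\mathsf E\exp\big(Nu^T\Sigma_iu/(8\nu)\big)\le\sqrt2.$$

The set $\mathcal A_j$ is determined at the end of stage $j$. We apply the last inequality with $u=a/\sqrt{6L}$, conditioning successively for $i=E,\dots,j+1$. This yields
$$\mathsf E\sum_{j=1}^E\sum_{a\in\mathcal A_j}\exp\Big(\frac{N\,a^T(S_E-S_j)a}{48\nu L}\Big)\le En^22^{E/2}\le e^{2(E+\ln L)}.$$
For some outcome the double sum does not exceed this bound. For that outcome and all $j$ and $a\in\mathcal A_j$,
$$a^T(S_E-S_j)a\le96\nu L(E+\ln L)/N\le24L.$$
Together with (6.3), this proves (6.2). □

**Theorem 6.2.** *For all $N\ge1$, $K\ge2$ and $\Lambda\ge1$, the complexity $T$ of the class $\mathcal F_K$ for deterministic methods satisfies*
$$\frac{c\,\Gamma}{(\log_2K)^{3/2}}\le T\le C\,\Gamma\log_2K,\qquad\Gamma=\min\Big\{N\Lambda,\ N+\sqrt{K\Lambda(N+\Lambda)}\Big\},$$
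*with absolute constants $c,C>0$.*

**Proof.** Denote $G=\sqrt{K\Lambda(N+\Lambda)}$.

(i) The first bound in Theorem 3.2 gives $T\le C\ell(N+G)$. If $K\le N$, then $N+G\le3N\Lambda$. If $K>N$, the second bound gives $T\le C\ell N\Lambda$. In both cases $T\le C\ell\Gamma$.

(ii) Set $L=K/(C_2\ell)$ and $E=\lfloor\Lambda/(C_2\ell)\rfloor$. If $L<1$, then $K$ is bounded by an absolute constant and $\Gamma\le C(N+\Lambda)$. If $E=0$, then $\Gamma\le C_2\ell N$. If $N<8$, then $\Gamma\le8\Lambda$. In these three cases Lemma 5.1 gives the lower bound.

Otherwise $\log_2(2L)\le\ell\le\Lambda/2$ and $E+\ln L\le\Lambda$. Thus Theorem 6.1 applies with
$$n=\Big\lfloor\min\Big\{L,\ N/8,\ \sqrt{L\max\{1,N/(4\Lambda)\}}\Big\}\Big\rfloor\ge1.$$
Since $\max\{1,N/(4\Lambda)\}\ge(N+\Lambda)/(5\Lambda)$, we obtain
$$T\ge c\min\big\{K\Lambda/\ell^2,\ N\Lambda/\ell,\ G/\ell^{3/2}\big\}.$$
If the first entry is the least, we take the geometric mean of this bound and that of Lemma 5.1, which gives $T\ge cG/\ell$. Hence always $T\ge c\,\ell^{-3/2}\min\{N\Lambda,G\}$. Adding the bound $T\ge cN$ completes the proof. □

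The lower bound also applies to the class in Theorem 4.1. For all functions constructed above, the least eigenvalue of $A$ has a positive lower bound which depends only on the dimension and on $K$. Construct them in $m\le N$ variables, multiply them by a fixed large constant, and add $\mu|x'|^2/2$ in the remaining variables $x'$, starting from $x'=0$. For $2\le K\le m$, this shows that every deterministic method needs at least $c\,\ell^{-3/2}\big(m+\sqrt{K\Lambda(m+\Lambda)}\big)$ evaluations. In this range, the limited-memory method is therefore optimal up to a power of $\log K$, even among deterministic methods with unlimited memory.

## References

[1] D. Azagra, E. Le Gruyer, C. Mudarra: *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. 274 (2018) 3003-3032.

[2] K. Ball, E.A. Carlen, E.H. Lieb: *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. 115 (1994) 463-482.

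[3] U. Betke, M. Henk: *Approximating the volume of convex bodies*, Discrete Comput. Geom. 10 (1993) 15-21.

[4] R.H. Byrd, J. Nocedal: *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26 (1989) 727-739.

[5] W. Gao, Y.-C. Chu, Y. Ye, M. Udell: *Gradient methods with online scaling*, arXiv:2411.01803, 2024.

[6] B. Grünbaum: *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. 10 (1960) 1257-1261.

[7] R. Jiang, A. Mokhtari: *Online learning guided quasi-Newton methods with global non-asymptotic convergence*, arXiv:2410.02626, 2024.

[8] Q. Jin, R. Jiang, A. Mokhtari: *Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search*, arXiv:2404.16731, 2024.

[9] Q. Jin, A. Mokhtari: *Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance*, arXiv:2507.00361, 2025.

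[10] F. Kunstner, V.S. Portella, M. Schmidt, N. Harvey: *Searching for optimal per-coordinate step-sizes with multidimensional backtracking*, Advances in Neural Information Processing Systems 36, 2023.

[11] A. Mokhtari, F. Patitucci: *Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse*, arXiv:2610.40608, 2026.

[12] A.S. Nemirovsky, D.B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, John Wiley & Sons, Chichester, 1983.

[13] Y. Nesterov: *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] A. Rodomanov, Y. Nesterov: *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl. 188 (2021) 744-769.

[15] A. Scagliotti, P. Colli Franzone: *A piecewise conservative method for unconstrained convex optimization*, Comput. Optim. Appl. 81 (2022) 251-288.

[16] J. Vlček, L. Lukšan: *A conjugate directions approach to improve the limited-memory BFGS method*, Report V-1120, Prague, ICS AS CR, 2011.

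[17] J.Y. Yuan, G.H. Golub, R.J. Plemmons, W.A.G. Cecílio: *Semi-conjugate direction methods for real positive definite systems*, BIT 44 (2004) 189-207.

[18] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288, 2026.
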